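# MINIMAX REFERENCE ERROR FOR THE AUC OF ADDITIVE PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The AUC of an empirical multimodally-additive projection (EMAP) depends on the $n$ reference rows used to compute it. For logits bounded by $B$ and a margin condition with constants $(C,\alpha)$, a recent analysis bounds this error by $C(32B^2\log n/n)^{\alpha/2}+1/n$ and excludes tied scores. We determine the minimax error while allowing ties of probability at most $\tau$. The predictor and evaluation law are known, the reference rows are independent draws from an unknown law, and $C(4B)^\alpha\ge1$. The error has order $\{\log(e+\tau n^{\alpha/2})/n\}^{\alpha/2}$, so only ties require the logarithm. We obtain the exact leading constant whenever $\tau n^{\alpha/2}\to\infty$. For fixed $\tau>0$, the error is asymptotic to $\frac C2(\kappa B^2\log n/n)^{\alpha/2}$. Here $\kappa$ equals $8\alpha$ for $\alpha\le1$, $16\alpha/(1+\alpha)$ for $1\le\alpha\le3$, and $4\alpha$ for $\alpha\ge3$. A new anchored estimator attains this constant, and no deterministic threshold on pairwise margins does. Without ties and with $\alpha=1$, ordinary EMAP is asymptotically minimax, with error $BC\sqrt{8/(\pi n)}$. The upper rate extends to unknown tie mass. With an added sampling term, it also extends to scoring rows reused as references.

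## 1 INTRODUCTION

Additive projection tests whether a multimodal predictor needs interactions between its inputs. EMAP averages the predictor over reference rows and scores the resulting additive function (Hessel & Lee, 2020). Anonymous (2026) applies this operation to a fusion head and its baseline and compares their projected AUCs. Such a comparison is informative only above the error caused by the finite reference.

Proposition 3 of Anonymous (2026) controls that error. Suppose that logits are bounded by $B$, and that the projected margin $\Delta$ of a positive–negative pair satisfies $\Pr(|\Delta|\le y)\le Cy^\alpha$ for all $y>0$. With $n\ge2$ independent reference rows, the expected absolute AUC error is at most

$$C\left(\frac{32B^2\log n}{n}\right)^{\alpha/2}+\frac1n. \tag{1}$$

The result comes without a lower bound, and its hypothesis rules out ties. Ties arise naturally in this setting. Projection removes interactions, so inputs distinguished only by an interaction receive equal scores. Ordinary EMAP then ranks them by reference noise and can be inconsistent.

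We solve the estimation problem over the larger class in which ties have probability at most $\tau$ and the margin condition applies only to untied pairs. We find the optimal order for every $\tau$, and the exact constant when $\tau n^{\alpha/2}\to\infty$. For fixed $\tau>0$ the constant changes form at $\alpha=1$ and $\alpha=3$. These transitions come from the structure of a ranking, in which each pairwise margin is a difference of two individual scores.

The main construction compares each score with an average of nearby scores chosen from pilot data. A packing inequality limits the ties for which no suitable average exists. Two families of hard instances show that the resulting bound is exact.

## 2 Related Work

**Projection and reference error.** The setting and the representation of a projected margin as a sample mean come from Anonymous (2026). Integrating an exponential deviation bound against a margin condition is a standard device (Audibert & Tsybakov, 2007). Applied to the exponential bound behind (1), it already removes the logarithm when there are no ties. We include that step for completeness. Our contributions are the lower bounds, the treatment of ties and the exact constants.

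**Threshold functionals.** The closest minimax result is due to Lin et al. (2026). They estimate the share of questions whose success probability exceeds a threshold, using $m$ questions with $n$ independent answers each. Their rate is $\max\{m^{-1/2},(n\min\{\log(em),n\})^{-\alpha/2}\}$. Their margin condition excludes an atom at the threshold, and they leave sharp constants open in their model. The logarithmic gain comes from pooling independent noise. Our inputs share one reference sample, and no such gain is available in the worst case.

Zhang et al. (2022) obtain mean squared error of order $1/n$ with shared inner samples under density assumptions. Lopes (2013) gives a sharp variance bound for the error rate of a voting ensemble under a Lipschitz density. Our tie-free constant for $\alpha=1$ is an analogue for absolute error, with optimality over all estimators.

**Sparse signals and shared noise.** Declaring small estimates to be zero is hard thresholding (Donoho & Johnstone, 1994). Separating ties from small margins is related to estimating the proportion of nonnull effects (Cai & Jin, 2010). Our lower bounds use the truncated likelihood argument of sparse detection (Ingster, 1997; Donoho & Jin, 2004). Recentring is known to reduce noise in equicorrelated Gaussian models (Carpentier et al., 2018; Kotekal & Gao, 2021). Our anchors use this idea with an arbitrary, unknown covariance and unknown groups.

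## 3 Reference Estimation with Ties

### 3.1 Scores, margins and risk

Let $f(u,v)$ be a fixed measurable predictor with $|f|\le B$. The reference rows $Z_i=(U_i,V_i)$, $1\le i\le n$, are independent draws from $J$. For an input $x=(u,v)$, put

$$h_x(Z)=f(u,V)+f(U,v),\qquad g(x)=\mathbb E_Jh_x,\qquad \widehat g(x)=\frac1n\sum_ih_x(Z_i).$$

The population and empirical projections equal $g$ and $\widehat g$ up to additive constants, which do not affect AUC. Write $s=2B$, so that $|h_x|\le s$.

Let $P_+$ and $P_-$ be the class-conditional evaluation laws, and let $\nu=P_+\otimes P_-$. Integration against $\nu$ is written $\nu[\cdot]$. Define

$$\Delta(x,x')=g(x)-g(x'),\qquad H_t(y)=\tfrac12\mathbf 1\{y>t\}+\tfrac12\mathbf 1\{y\ge-t\}\quad(t\ge0),$$

and define $\widehat\Delta$ from $\widehat g$ in the same way. The target is the projected AUC $\theta=\nu[H_0(\Delta)]$. Ordinary EMAP returns $\nu[H_0(\widehat\Delta)]$.

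The class $\mathcal M(\tau)$ contains all instances $(f,P_+,P_-,J)$, on arbitrary input spaces, with $|f|\le B$ and

$$\nu(\Delta=0)\le\tau,\qquad \nu(0<|\Delta|\le y)\le Cy^\alpha\quad\text{for all }y>0. \tag{2}$$

Bound (1) concerns $\mathcal M(0)$. We assume $C(4B)^\alpha\ge1$, since otherwise $\mathcal M(0)$ is empty. As in (1), the evaluation law is integrated exactly and need not be related to $J$.

An estimator may use the reference rows, $f$, $P_\pm$ and the class parameters. The minimax risk is

$$\mathcal R_n(\tau)=\inf_{\widehat\theta}\sup_{\mathcal M(\tau)}\mathbb E|\widehat\theta-\theta|.$$

With $a=\max\{1,\alpha\}$, three quantities govern this risk:

$$L_n=\log(e+\tau n^{\alpha/2}),\qquad M_n=\frac{\alpha\log n}{2(1+a)},\qquad \Lambda_n=\max\{L_n,\,4\min(L_n,M_n)\}. \tag{3}$$

**Failure of ordinary EMAP.** Let $f(u,v)=uv$. Let reference and evaluation inputs be uniform on $\{-1,1\}^2$, with label $\mathbf 1\{u=1\}$. Then $g=0$ and $\theta=1/2$, while $\widehat\Delta=2\bar V+(v-v')\bar U$. For odd $n$ we have $\bar V\ne0$. Pairs with $v=v'$ follow the sign of $\bar V$, as do at least half of the other pairs. The AUC error is therefore at least $1/4$.

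### 3.2 Two estimators

**Thresholded estimator.** Return $\nu[H_t(\widehat\Delta)]$. The default threshold is $t=(32B^2L_n/n)^{1/2}$.

**Anchored estimator.** For large $n$, put $\ell=\log n$ and

$$r=\frac{\ell^2}{\sqrt n},\qquad \gamma=\frac{\ell^{4\alpha+3}}{n^{\alpha/2}},\qquad t=(1+\ell^{-1/3})\sqrt{\frac{2s^2\max(L_n,4M_n)}{n}}. \tag{4}$$

Split the reference into $n_0=\lceil n/\ell\rceil$ pilot rows and $n_1=n-n_0$ main rows. Write $\widetilde\Delta,\widetilde g$ for pilot estimates and $\bar\Delta$ for the main estimate. Let $\|\cdot\|_0$ be the root mean square over pilot rows.

1. **Form windows.** For integers $k$, let $I_k=\{x:kr\le\widetilde g(x)<(k+2)r\}$, $p_k=P_+(I_k)$ and $q_k=P_-(I_k)$. A pair is *close* if $|\widetilde\Delta|\le r$. Assign a close pair to $k=\lfloor\min\{\widetilde g(x),\widetilde g(x')\}/r\rfloor$. Both endpoints then lie in $I_k$.

2. **Choose anchors.** In each window, start with $S=I_k$. While $P_+(S)q_k\ge\gamma$, let $h_S=\int h_y\,P_+(dy\mid S)$. Give the anchor $S$ to every $x\in S$ satisfying
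$$\|h_x-h_S\|_0^2\le(1+1/\ell)s^2,$$
and continue with the remaining part of $S$. Repeat this construction for negative inputs, using $P_-$ and $p_k$.

3. **Declare ties.** The *residual* of an input with anchor $S$ is the main-sample mean of $h_x-h_S$. A close pair is *anchored* if both endpoints have anchors in its assigned window. Declare an anchored pair tied if both residuals have absolute value at most $t$. Declare any other close pair tied if $|\bar\Delta|\le t$.

4. **Average.** Score declared ties by $1/2$ and the remaining close pairs by $H_0(\bar\Delta)$. Score all other pairs by $H_0(\widetilde\Delta)$. Return the $\nu$-average.

### 3.3 Statistical interpretation

An individual score has variance at most $4B^2/n$. A difference of two scores can have variance $16B^2/n$. Anchoring brings the variance of the tie test down to essentially the smaller value.

Anchors exist only in sufficiently heavy groups of inputs. The margin condition limits the total mass of the remaining ties to about $n^{-\alpha/2}e^{M_n}$. The threshold must therefore reach tail exponent $L_n$ at the smaller variance and $\min(L_n,M_n)$ at the larger one. These are the two terms in $\Lambda_n$. Sections A and B prove that both are needed and that together they suffice.

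## 4 RESULTS

### 4.1 Minimax reference error

**Theorem 1 (Rate and exact constants).** *Fix $B,C,\alpha>0$ with $C(4B)^\alpha\ge1$. Let $\tau\in[0,1]$ possibly depend on $n$.*

*(a) For all large $n$, with constants depending only on $B,C,\alpha$,*
$$\mathcal R_n(\tau)\asymp(L_n/n)^{\alpha/2}.$$
*The thresholded estimator attains this order.*

*(b) If $\tau n^{\alpha/2}\to\infty$, then*
$$\mathcal R_n(\tau)\sim\frac C2\left(\frac{8B^2\Lambda_n}{n}\right)^{\alpha/2}. \tag{5}$$
*This risk is attained by using the thresholded estimator when $L_n\le M_n$ and the anchored estimator otherwise.*

*(c) On $\mathcal M(0)$, ordinary EMAP has risk at most $C\,\Gamma(1+\alpha/2)(32B^2/n)^{\alpha/2}$ for every $n$. If also $\alpha=1$, it is asymptotically minimax and*
$$\mathcal R_n(0)\sim BC\sqrt{\frac{8}{\pi n}}.$$

For fixed $\tau>0$, formula (5) becomes $\frac C2(\kappa B^2\log n/n)^{\alpha/2}$, with $\kappa$ given in Table 1. This is eventually smaller than (1) for every $\alpha$, although the class is larger.

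Table 1: Exact values of $\kappa$ for fixed $\tau>0$. The last column is proved in Proposition 8.

| Margin exponent | Minimax | Best deterministic threshold on $\widehat\Delta$ |
|---|---|---|
| $0<\alpha\le1$ | $8\alpha$ | $16\alpha$ |
| $1\le\alpha\le3$ | $16\alpha/(1+\alpha)$ | $16\alpha$ |
| $\alpha\ge3$ | $4\alpha$ | $16\alpha$ |

### 4.2 Paired contrasts, unknown ties and reused rows

For a head and a baseline, let $G$ and $G_p$ be their AUC differences before and after projection. Following Anonymous (2026), put $E_p=G-G_p$.

**Theorem 2 (Extensions).** *Fix $B,C,\alpha$ as in Theorem 1.*

*(a) Suppose that both predictors give instances in $\mathcal M(\tau)$ with common $P_\pm$ and $J$. The minimax risks for $G_p$ and for $E_p$ both equal $2\mathcal R_n(\tau)$.*

*(b) One estimator, depending on $B$ and $\alpha$ but not on $C$ or $\tau$, has risk $O\{(L_n/n)^{\alpha/2}\}$ on every class $\mathcal M(\tau)$.*

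*(c) Let labelled rows be i.i.d. and independent of fitting, with input law $J$ and positive-class probability $\varpi\in(0,1)$. Suppose that the instance lies in $\mathcal M(\tau)$. Choose fixed sets of $n$ reference indices and $m$ scoring indices, with any overlap. Let $\widehat\theta$ average $H_t(\widehat\Delta)$ over positive–negative scoring pairs, and set $\widehat\theta=1/2$ if a class is absent. With $t=16B/n+(32B^2L_n/n)^{1/2}$,*
$$\mathbb E|\widehat\theta-\theta|\le A\{(L_n/n)^{\alpha/2}+m^{-1/2}\},$$
*where $A$ depends only on $B,C,\alpha,\varpi$. If $\tau=0$, the same holds with $t=0$.*

Part (c) includes the original EMAP design, in which the scoring set is the reference. Anonymous (2026) leaves that dependence unanalysed.

## 5 Discussion

First, ties determine whether the logarithm is needed. Tie mass of order $n^{-\alpha/2}$ leaves the rate unchanged. Any fixed positive tie mass costs a factor $(\log n)^{\alpha/2}$ for every estimator.

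Second, pairs cannot be thresholded separately without loss. At fixed $\tau>0$, the best deterministic threshold exceeds the minimax risk by a factor between $2^{\alpha/2}$ and $2^\alpha$.

Third, the results have limits. When $\tau n^{\alpha/2}$ stays bounded, we determine the constant only for $\tau=0$ and $\alpha=1$. The anchored estimator is an asymptotic construction and is not tuned for a few hundred rows. The hard instances vary with $n$ and use a reference law different from the evaluation law. References that were used to fit the predictor are not covered.

## 6 Conclusion

For bounded predictors and independent references, the margin exponent and the tie mass determine the optimal order of the projected AUC error. When the tie mass dominates $n^{-\alpha/2}$, individual noise and pairwise noise together determine its exact constant.

## A Upper bounds for reference error

Throughout the appendices, $B,C,\alpha$ are fixed. Asymptotic bounds in this section are uniform over the instances considered.

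We use two standard inequalities (Boucheron et al., 2013). Let $\bar X$ average $N$ i.i.d. variables in $[-R,R]$ with variance at most $V$. Each tail of $\bar X-\mathbb E\bar X$ beyond $y>0$ has probability at most $\exp\{-Ny^2/(2R^2)\}$, by Hoeffding's inequality. It also has probability at most $\exp\{-Ny^2/(2V+4Ry/3)\}$, by Bernstein's inequality.

Let $\xi\ge0$ satisfy $\Pr(\xi\ge y)=e^{-y^2/2}$ for $y\ge0$. Then $\mathbb E\xi^\alpha=2^{\alpha/2}\Gamma(1+\alpha/2)$. For every random variable $\zeta\ge0$, Fubini's theorem and (2) give

$$\nu\big[\mathbf 1\{\Delta\ne0\}\Pr(\zeta\ge|\Delta|)\big]\le C\,\mathbb E\zeta^\alpha. \tag{6}$$

**Proposition 1 (Thresholded comparisons).** *Consider an instance in $\mathcal M(\tau)$, and let $b,t\ge0$ and $\sigma>0$. Suppose that, at each pair and for each $y>0$, each tail of $\Delta'-\Delta$ beyond $b+\sigma y$ has probability at most $e^{-y^2/2}$. Then*

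$$\mathbb E\,\nu\big[|H_t(\Delta')-H_0(\Delta)|\big]\le\tau e^{-(t-b)_+^2/(2\sigma^2)}+\frac C2\mathbb E(t+b+\sigma\xi)^\alpha+\frac C2\mathbb E(b+\sigma\xi)^\alpha. \tag{7}$$

*Proof.* At a tied pair the loss is $\frac12\mathbf 1\{|\Delta'|>t\}$, which gives the first term. If $\Delta>0$, the loss is at most $\frac12\mathbf 1\{\Delta'\le t\}+\frac12\mathbf 1\{\Delta'\le0\}$. The two events have probabilities at most $\Pr(t+b+\sigma\xi\ge\Delta)$ and $\Pr(b+\sigma\xi\ge\Delta)$. Negative margins are symmetric. Apply (6). □

Since $|h_x-h_{x'}|\le4B$, the hypothesis holds for $\widehat\Delta$ with $b=0$ and $\sigma=4B/\sqrt n$. Taking $\tau=t=0$ gives the finite-sample bound in Theorem 1(c).

For the default threshold $t=\sigma\sqrt{2L_n}$, the first term of (7) is at most $n^{-\alpha/2}$. The risk is thus $O\{(L_n/n)^{\alpha/2}\}$. When $L_n\to\infty$, it is at most

$$(1+o(1))\,\frac C2\left(\frac{32B^2L_n}{n}\right)^{\alpha/2}. \tag{8}$$

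**Proposition 2 (Packing of tied values).** *Assume (2), and let $w_c=P_+(g=c)P_-(g=c)$. There is a constant $A=A(B,C,\alpha)$ such that*

$$\sum_c\min(w_c,y)\le Ay^{a/(1+a)}\qquad(0<y\le1).$$

*Proof.* We have $\min(w_c,y)\le\sqrt{yw_c}$, and $\sum_c\sqrt{w_c}\le1$ by Cauchy–Schwarz. This settles $\alpha\le1$.

For $\alpha>1$, let $N=N(y)$ count the values $c$ with $w_c\ge y$. Suppose that $N\ge2$, and order these values in $[-s,s]$. At least half of the $N-1$ consecutive gaps are at most $4s/(N-1)$. Consecutive values $c<c'$ contribute untied pairs of mass

$$P_+(g=c)P_-(g=c')+P_+(g=c')P_-(g=c)\ge2\sqrt{w_cw_{c'}}\ge2y.$$

These sets of pairs are disjoint for different gaps. Hence $(N-1)y\le C\{4s/(N-1)\}^\alpha$, and so

$$N(y)\le1+\{C(4s)^\alpha/y\}^{1/(1+\alpha)}.$$

This bound also holds when $N\le1$. Conclude using $\sum_c\min(w_c,y)=\int_0^yN(u)\,du$. □

**Proposition 3 (Risk of the anchored estimator).** *Uniformly over $\tau\in[0,1]$ and $\mathcal M(\tau)$, the anchored estimator has risk at most*

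$$(1+o(1))\,\frac C2\left(\frac{8B^2\max(L_n,4M_n)}{n}\right)^{\alpha/2}. \tag{9}$$

*Proof.* Take $n$ large, and note that $\max(L_n,4M_n)\asymp\ell$ and $t\asymp\sqrt{\ell/n}$. The error is at most the $\nu$-average of the pairwise loss, which never exceeds one. It suffices to bound the expectation of that average by $(1+o(1))Ct^\alpha/2+O(n^{-\alpha/2})$.

*Step 1: few pairs lack anchors.* For any set $S$ of positive mass,

$$\int\|h_x-h_S\|_0^2\,P_+(dx\mid S)=\int\|h_x\|_0^2\,P_+(dx\mid S)-\|h_S\|_0^2\le s^2.$$

By Markov's inequality, each round of anchor selection divides the remaining mass by at least $1+1/\ell$. The construction therefore terminates. Its leftover sets $T_k^\pm$ satisfy $P_+(T_k^+)q_k<\gamma$ and $p_kP_-(T_k^-)<\gamma$. Thus the unanchored pairs assigned to any one window have mass less than $2\gamma$. Every anchor has mass at least $\gamma$ under its class law.

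*Step 2: the pilot is accurate.* Put $\delta=n^{-\alpha-1}$ and $\bar P=P_++P_-$. Let $e(x,y)$ be $\mathbb E_J[h_xh_y]$ minus its pilot average, so that $|e|\le2s^2$. Let $\mathcal B$ contain the inputs $x$ for which at least one of the following holds:

$$|\widetilde g(x)-g(x)|>r/2,\qquad |e(x,x)|>s^2/\ell,\qquad \bar P\{y:|e(x,y)|>s^2/\ell\}>\delta.$$

For fixed $x$, Hoeffding's and Markov's inequalities bound the three probabilities by

$$2e^{-\ell^3/(8s^2)},\qquad 2e^{-n_0/(2\ell^2)},\qquad 4\delta^{-1}e^{-n_0/(2\ell^2)}.$$

Each is smaller than every power of $1/n$. Hence $\bar P(\mathcal B)\le\delta$ with probability at least $1-\delta$. From now on, condition on a pilot with this property. The other pilots add at most $\delta$ to the risk.

Let $S$ be an anchor, and note that $\delta/\gamma\le1/n$. For $x\notin\mathcal B$, the average of $|e(x,\cdot)|$ over $S$ is at most $s^2/\ell+2s^2\delta/\gamma\le2s^2/\ell$. The average of $|e|$ over $S\times S$ is consequently at most $3s^2/\ell$. Expanding the square shows that every $x\notin\mathcal B$ with anchor $S$ satisfies

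$$\mathbb E_J(h_x-h_S)^2\le\|h_x-h_S\|_0^2+(1+4+3)s^2/\ell\le(1+9/\ell)s^2. \tag{10}$$

*Step 3: each heavy window has a centre.* Let $d_k$ be the mass of untied pairs in $I_k\times I_k$. A pair lies in at most two such products. If it lies in one and both endpoints avoid $\mathcal B$, then $|\Delta|\le3r$. Therefore

$$\sum_kd_k\le D:=2C(3r)^\alpha+2\delta,\qquad \frac D\gamma=O(\ell^{-2\alpha-3}),\qquad \frac{D^2}\gamma=o(n^{-\alpha/2}).$$

Anchors occur only in windows with $p_kq_k\ge\gamma$. In such a window, put $\varepsilon_k=d_k/(p_kq_k)$, which is below $1/3$. Let $\lambda_\pm$ be the laws of $g$ under $P_\pm(\cdot\mid I_k)$. Since $\sum_c\lambda_+\{c\}\lambda_-\{c\}=1-\varepsilon_k$, each law has an atom of mass at least $1-\varepsilon_k$. If these atoms differed, we would have $\varepsilon_k\ge(1-\varepsilon_k)^2>1/3$. They therefore have a common location $c_k$, and

$$P_+(I_k\cap\{g\ne c_k\})\le d_k/q_k,\qquad P_-(I_k\cap\{g\ne c_k\})\le d_k/p_k. \tag{11}$$

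The set $I_k\cap\{g=c_k\}$ has $P_+$-mass at least $2\gamma/3>\delta$, so it contains an input outside $\mathcal B$. It follows that $|g-c_k|\le3r$ on $I_k\setminus\mathcal B$.

By (11) and the stopping rule, at most a fraction $D/\gamma$ of any anchor $S$ has $g\ne c_k$. Thus

$$|\mathbb E_Jh_S-c_k|\le3rD/\gamma+2s\delta/\gamma\le n^{-1/2}. \tag{12}$$

Discard all pairs with an endpoint in $\mathcal B$. Also discard anchored pairs in which neither endpoint has $g=c_k$. By (11), the discarded mass is at most

$$\delta+\sum_{k:\,p_kq_k\ge\gamma}\frac{d_k^2}{p_kq_k}\le\delta+\frac{D^2}\gamma=o(n^{-\alpha/2}).$$

Every remaining pair has $|\widetilde\Delta-\Delta|\le r$. If it is not close, it is therefore scored correctly. Only the remaining close pairs need further analysis.

*Step 4: untied pairs.* Put $\sigma_1=2s/\sqrt{n_1}$. At an untied pair the loss is at most

$$\tfrac12\mathbf 1\{\text{tie declared}\}+\mathbf 1\{\bar\Delta\,\Delta\le0\}.$$

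The second event has probability at most $\Pr(\sigma_1\xi\ge|\Delta|)$.

For an unanchored pair, the tested statistic has mean $\Delta$. For an anchored pair, one endpoint has $g=c_k$. By (12), the residual of the other endpoint has a mean of absolute value at least $|\Delta|-n^{-1/2}$. In both cases the statistic averages i.i.d. variables in $[-2s,2s]$. A tie is therefore declared with probability at most $\Pr(t+n^{-1/2}+\sigma_1\xi\ge|\Delta|)$.

By (6), untied pairs contribute at most

$$\frac C2\mathbb E(t+n^{-1/2}+\sigma_1\xi)^\alpha+C\,\mathbb E(\sigma_1\xi)^\alpha=(1+o(1))\frac C2t^\alpha.$$

*Step 5: tied pairs with anchors.* Both endpoints have $g=c_k$. By (10), (12) and Bernstein's inequality, each residual exceeds $t$ in absolute value with probability at most

$$2\exp\left\{-\frac{n_1(t-n^{-1/2})^2}{2(1+9/\ell)s^2+8st/3}\right\}.$$

The fraction is at least $(1+\ell^{-1/3})^2\{1-O(\ell^{-1/2})\}\max(L_n,4M_n)$, which exceeds $L_n$. These pairs contribute at most $4\tau e^{-L_n}\le4n^{-\alpha/2}$.

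*Step 6: tied pairs without anchors.* If a remaining pair has common score $c$, both pilot scores lie in $[c-r/2,c+r/2]$. For a given $c$, at most two windows can receive such pairs. By Step 1, the unanchored pairs at $c$ have mass at most $\min(w_c,4\gamma)$. Proposition 2 bounds their total mass by

$$A(4\gamma)^{a/(1+a)}=n^{-\alpha/2}\exp\{M_n+O(\log\ell)\}.$$

Each is misclassified with probability at most

$$2\exp\{-n_1t^2/(8s^2)\}\le2\exp\{-(1+\ell^{-1/3})M_n\}.$$

Since $\ell^{-1/3}M_n\asymp\ell^{2/3}$, their contribution is $o(n^{-\alpha/2})$. Adding the contributions proves (9). □

**Proposition 4 (Ordinary EMAP without ties).** *For $\alpha=1$, ordinary EMAP has risk at most $(1+o(1))BC\sqrt{8/(\pi n)}$ on $\mathcal M(0)$.*

*Proof.* Put $\sigma=4B/\sqrt n$. At a fixed pair, let $y=|\Delta|/\sigma$ and $V=\mathrm{Var}_J(h_x-h_{x'})\le16B^2$. Write $\Phi$ for the standard normal distribution function.

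If $V\ge16B^2n^{-1/2}$, the Berry–Esseen error is at most $8B/\sqrt{nV}\le2n^{-1/4}$. Hence $\Pr(\widehat\Delta\,\Delta\le0)\le\Phi(-y)+2n^{-1/4}$. For smaller $V$, Chebyshev's inequality bounds this probability by $n^{-1/2}y^{-2}$. Together with Hoeffding's inequality, the expected loss is at most

$$\psi_n(y)=\min\{e^{-y^2/2},\ \Phi(-y)+2n^{-1/4}+n^{-1/2}y^{-2}\}.$$

This function is continuous and decreases from one to zero, so it is a survival function. By (6), the risk is at most $C\sigma\int_0^\infty\psi_n(y)\,dy$. Dominated convergence shows that the integral tends to $\int_0^\infty\Phi(-y)\,dy=1/\sqrt{2\pi}$. □

## B Lower bounds for reference error

**Realising an instance.** Any measurable array $h_x(z)\in[-s,s]$ comes from a predictor bounded by $B$. Use disjoint sets of symbols $x$ and $z$. Take evaluation inputs $(x,x)$ and reference rows $(z,z)$. Set $f(x,z)=f(z,x)=h_x(z)/2$, and let $f$ vanish elsewhere.

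Each construction specifies some *active* inputs with $|g|\le s/2$. Their total mass over both classes is at most $\min\{1,C(s/2)^\alpha\}$. The remaining positive mass goes to an input with $h\equiv s$, and the remaining negative mass to one with $h\equiv-s$.

Every pair involving one of these two inputs has $\Delta\ge s/2$. For $s/2\le y<2s$, the margin condition follows from the bound on active mass. For $y\ge2s$, it follows from $C(2s)^\alpha\ge1$. It remains in each case to check the tie mass and the range $y<s/2$, using only pairs of active inputs.

**Reference laws.** Let $J_0$ be uniform on $\{-1,1\}^K$. Let $J_{k,\pm}$ have density $1\pm\mu z_k$ with respect to $J_0$. Define the mixtures $\Pi_\pm=K^{-1}\sum_kJ_{k,\pm}^n$.

Suppose that $f$ and $P_\pm$ are fixed, and that $\theta=\theta_0\pm\omega/2$ under every $J_{k,\pm}$. Integrating the triangle inequality against $\min(d\Pi_+,d\Pi_-)$ shows that every estimator has worst-case risk at least

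$$\frac\omega2\{1-\mathrm{TV}(\Pi_+,\Pi_-)\}. \tag{13}$$

**Proposition 5 (A hidden biased coordinate).** *Fix $\epsilon\in(0,1)$. If $K\to\infty$, $\mu\to0$ and $n\mu^2=2(1-\epsilon)\log K$, then $\mathrm{TV}(\Pi_+,\Pi_-)\to0$.*

*Proof.* Under $J_0^n$, the likelihood ratios $\mathcal L_k=\prod_i(1+\mu Z_{ik})$ are i.i.d. with mean one. Under $J_{1,+}^n$, the variable $\log\mathcal L_1$ has mean $(1-\epsilon+o(1))\log K$ and variance $O(\log K)$. For $T=K^{1-\epsilon/2}$, Chebyshev's inequality therefore gives

$$\mathbb E_0[\mathcal L_1\mathbf 1\{\mathcal L_1>T\}]=J_{1,+}^n(\mathcal L_1>T)\to0.$$

The variable $\mathcal L_1\mathbf 1\{\mathcal L_1\le T\}$ has variance at most $T$ under $J_0^n$. Hence

$$\mathbb E_0\Big|\frac1K\sum_k\mathcal L_k-1\Big|\le\sqrt{T/K}+2\,\mathbb E_0[\mathcal L_1\mathbf 1\{\mathcal L_1>T\}]\to0.$$

Thus $\mathrm{TV}(\Pi_+,J_0^n)\to0$. The same holds for $\Pi_-$ by symmetry. □

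This is the usual sparse-detection calculation (Ingster, 1997), written for signs. The next result embeds it in a ranking in two different ways.

**Proposition 6 (Lower bound with ties).** *Along any sequence with $n\to\infty$ and $L_n\to\infty$,*

$$\mathcal R_n(\tau)\ge(1-o(1))\,\frac C2\left(\frac{8B^2\Lambda_n}{n}\right)^{\alpha/2}.$$

*Proof.* Fix $\epsilon\in(0,1/4)$. Each construction chooses a number $L\le L_n$ with $L\to\infty$, and sets

$$K=\lceil e^{(1-\epsilon)L}\rceil,\qquad \mu=\sqrt{2(1-\epsilon)\log K/n}.$$

It then chooses a margin $t\le2s\mu$ and puts $\omega=Ct^\alpha$. Since $e^{L_n}\sim\tau n^{\alpha/2}$,

$$K\omega=O\big(e^{(1-\epsilon)L}L^{\alpha/2}n^{-\alpha/2}\big)=o(\tau). \tag{14}$$

*One tied level.* Take $L=L_n$ and $t=s\mu$. Use $K$ active positive inputs with $h_k(z)=sz_k$, each of mass $\sqrt{\omega/K}$. Use one active negative input with $h\equiv0$ and mass $\sqrt{K\omega}$. The total active mass tends to zero by (14).

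Under $J_{k,\pm}$, exactly one active pair is untied. It has margin $\pm t$ and mass $\omega=Ct^\alpha$. The ties have mass at most $K\omega\le\tau$. Thus all these instances lie in $\mathcal M(\tau)$, and $\theta=\theta_0\pm\omega/2$. Proposition 5 and (13) give

$$\mathcal R_n(\tau)\ge(1-o(1))\,\frac C2\left\{(1-\epsilon)^2\frac{8B^2L_n}{n}\right\}^{\alpha/2}. \tag{15}$$

*Many tied levels.* Take $L=\min(L_n,M_n)$. Put $s'=(1-\epsilon)s$, $d=\epsilon s/K$ and $t=2s'\mu$. At each level $k\in\{1,\dots,K\}$, place one positive and one negative input, with

$$h_k^+(z)=kd+s'z_k,\qquad h_k^-(z)=kd-s'z_k.$$

Give each mass $\sqrt\omega$. These functions take values in $[-s,s]$. Since $e^{(1+a)L}\le n^{\alpha/2}$,

$$K^{1+a}\omega=O\big(e^{-\epsilon(1+a)L}L^{\alpha/2}\big)=o(1). \tag{16}$$

As $1+a\ge2$, the active mass $2K\sqrt\omega$ tends to zero. As $1+a\ge\alpha$, we also have $Kt\to0$, so $t=o(d)$. Every active score satisfies $|g|\le\epsilon s+t/2\le s/2$.

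Under $J_{k,\pm}$, the pair at level $k$ has margin $\pm t$. The other pairs within a level are tied and have total mass at most $K\omega\le\tau$. A pair whose levels differ by $j\ge1$ has $|\Delta|\ge jd/2$, and its sign is the same under all these laws.

For $y<d/2$, only the pair at level $k$ can have $0<|\Delta|\le y$, so (2) holds. For $d/2\le y<s/2$,

$$\nu(0<|\Delta|\le y)\le\omega+\frac{4K\omega y}{d}\le\frac{6K^2\omega}{\epsilon s}\,y.$$

On this range $y^{1-\alpha}=O(K^{a-1})$. By (16), the right side is at most $Cy^\alpha$ for large $n$. The instances therefore lie in $\mathcal M(\tau)$, and again $\theta=\theta_0\pm\omega/2$. Hence

$$\mathcal R_n(\tau)\ge(1-o(1))\,\frac C2\left\{(1-\epsilon)^4\frac{32B^2\min(L_n,M_n)}{n}\right\}^{\alpha/2}. \tag{17}$$

Take the larger of (15) and (17), and let $\epsilon\downarrow0$. □

**Proposition 7 (Lower bounds without ties).** *For all large $n$, $\mathcal R_n(0)\ge\frac C6(B^2/n)^{\alpha/2}$. If $\alpha=1$, then $\mathcal R_n(0)\ge(1-o(1))BC\sqrt{8/(\pi n)}$.*

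*Proof.* Use the one-level construction with $K=1$, $\mu=1/(2\sqrt n)$, $t=s\mu$ and $\omega=Ct^\alpha$. Neither alternative has ties. The Kullback–Leibler divergence between the two samples is

$$n\mu\log\frac{1+\mu}{1-\mu}\le3n\mu^2=\frac34.$$

Pinsker's inequality gives total variation below $2/3$, and (13) proves the first claim.

Now let $\alpha=1$. Fix a small $\epsilon>0$, and put $s'=(1-\epsilon)s$. Let $z$ be a random sign with unknown mean $\mu$, where $|\mu|\le\epsilon/2$. Spread positive mass $\sqrt{\epsilon sC}$ uniformly over $x\in[-\epsilon s,\epsilon s]$, with $h_x(z)=x+s'z$. Give the same mass to one negative input with $h(z)=-s'z$. For small $\epsilon$, the requirements on active inputs hold.

The active margins $x+2s'\mu$ have density $C/2$ on an interval containing zero. Thus the instance lies in $\mathcal M(0)$, and $\theta=\theta_0+Cs'\mu$.

The sign model has Fisher information one at $\mu=0$. Hájek's local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives

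$$\liminf_n\ \inf_{\widehat\mu}\sup_{|\mu|\le\epsilon/2}\sqrt n\,\mathbb E|\widehat\mu-\mu|\ge\sqrt{2/\pi}.$$

Multiply by $Cs'$ and let $\epsilon\downarrow0$. □

**Proof of Theorem 1.** The upper bound in (a) follows from Proposition 1. Suppose that the lower bound failed. There would be a sequence of pairs $(n,\tau)$, with $n\to\infty$, along which $\mathcal R_n(\tau)/(L_n/n)^{\alpha/2}\to0$. Along a subsequence, $L_n$ is either bounded or divergent. The first case contradicts Proposition 7, since $\mathcal M(0)\subseteq\mathcal M(\tau)$. The second contradicts Proposition 6.

For (b), we have $\Lambda_n=4L_n$ when $L_n\le M_n$, and $\Lambda_n=\max(L_n,4M_n)$ otherwise. Bounds (8) and (9) therefore match Proposition 6. Part (c) follows from Propositions 1, 4 and 7. □

**Proposition 8 (Limit of pairwise thresholding).** *Fix $\tau>0$. The infimum over deterministic $t\ge0$ of the worst-case risk of $\nu[H_t(\widehat\Delta)]$ on $\mathcal M(\tau)$ is asymptotic to $\frac C2(16\alpha B^2\log n/n)^{\alpha/2}$.*

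*Proof.* The upper bound is (8). For the lower bound, fix $\epsilon\in(0,1)$ and put $t_*=(1-\epsilon)4B\sqrt{\alpha\log n/n}$.

If $t\ge t_*$, use one active pair with $h^+\equiv t_*$ and $h^-\equiv0$. Give each input mass $(Ct_*^\alpha)^{1/2}$. Then $\theta=1$, and the estimator loses at least $Ct_*^\alpha/2$.

If $t<t_*$, use one active pair with $h^\pm(z)=\pm sz$ and a fair sign $z$. Give the pair a sufficiently small fixed mass $\omega\in(0,\tau]$. All other pairs have positive margins, so their errors can only lower the estimate. On the event $2s\bar z<-t_*$, the total error is thus at least $\omega/2$.

For fair signs, $\Pr(\sqrt n\,\bar z<-y)\sim\Phi(-y)$ when $y\to\infty$ and $y=o(n^{1/6})$ (Feller, 1968, Section VII.6). The event therefore has probability $n^{-(1-\epsilon)^2\alpha/2+o(1)}$, which is of larger order than $t_*^\alpha$. Let $\epsilon\downarrow0$. □

## C Paired contrasts, adaptation and reused rows

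**Proof of Theorem 2(a).** Estimating the two AUCs separately gives the upper bound for $G_p$. For the lower bound, take head $f$ and baseline $-f$. Both satisfy (2) whenever $f$ does, and $G_p=2\theta-1$. Finally, $G$ does not depend on $J$ and is known. Estimating $E_p$ is therefore equivalent to estimating $G_p$. □

**Proof of Theorem 2(b).** For $n\ge2$, use $\lfloor n/2\rfloor$ pilot rows and put $\sigma=4B/\sqrt{\lfloor n/2\rfloor}$. Define

$$\widetilde\tau=\nu\big[e^{-\widetilde\Delta^2/(4\sigma^2)}\big],\qquad \widetilde L=\log(e+\widetilde\tau n^{\alpha/2}).$$

Apply the threshold $\sigma\sqrt{2\widetilde L}$ to the margins computed from the remaining rows. Let $\tau_0=\nu(\Delta=0)$. Conditional on the pilot, Proposition 1 bounds the risk by

$$n^{-\alpha/2}\,\tau_0/\widetilde\tau+O\{(\widetilde L/n)^{\alpha/2}\}. \tag{18}$$

Integrating Hoeffding's tail bound gives $\mathbb E\exp\{(\widetilde\Delta-\Delta)^2/(4\sigma^2)\}\le3$ at every pair. If $\tau_0>0$, Jensen's inequality on the tied pairs gives

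$$\frac{\tau_0}{\widetilde\tau}\le\nu\big[e^{\widetilde\Delta^2/(4\sigma^2)}\,\big|\,\Delta=0\big].$$

Thus $\mathbb E(\tau_0/\widetilde\tau)\le3$ in all cases.

Next, $\widetilde\Delta^2\ge\Delta^2/2-(\widetilde\Delta-\Delta)^2$. Together with (6), this yields

$$\mathbb E\widetilde\tau\le3\,\nu\big[e^{-\Delta^2/(8\sigma^2)}\big]\le3\tau+3C\,\mathbb E(2\sigma\xi)^\alpha.$$

Hence $\mathbb Ee^{\widetilde L}=O(e^{L_n})$, and Markov's inequality gives $\Pr(\widetilde L>L_n+y)=O(e^{-y})$. Since $L_n\ge1$, it follows that $\mathbb E\widetilde L^{\alpha/2}=O(L_n^{\alpha/2})$. Take expectations in (18). □

**Proof of Theorem 2(c).** Let $m_\pm$ be the class counts in the scoring set. By Chebyshev's inequality, the event

$$\mathcal E=\{m_+\ge\varpi m/2,\ m_-\ge(1-\varpi)m/2\}$$

fails with probability $O(1/m)$.

Let $\theta^\circ$ be the empirical AUC of $g$. Given labels in $\mathcal E$, it is unbiased for $\theta$. Replacing one scoring input changes it by at most $1/m_+$ or $1/m_-$. The Efron–Stein inequality therefore bounds its conditional variance by $O(1/m)$.

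On $\mathcal E$, summing over distinct scoring indices gives

$$|\widehat\theta-\theta^\circ|\le\frac{4}{\varpi(1-\varpi)m^2}\sum_{i\ne j}Y_i(1-Y_j)\big|H_t(\widehat\Delta(X_i,X_j))-H_0(\Delta(X_i,X_j))\big|.$$

Take the expectation of the right side without conditioning on $\mathcal E$. For one summand, condition on rows $i$ and $j$. Replace any occurrence of these rows in the reference by fresh draws from $J$. This changes $\widehat\Delta$ by at most $16B/n$ and restores an i.i.d. reference.

Proposition 1 thus applies with $b=16B/n$ and $\sigma=4B/\sqrt n$. Given $Y_i=1$ and $Y_j=0$, the pair $(X_i,X_j)$ has law $\nu$. Consequently $\mathbb E[|\widehat\theta-\theta^\circ|\mathbf 1_{\mathcal E}]$ is at most four times the right side of (7). For each stated threshold, that quantity is $O\{(L_n/n)^{\alpha/2}\}$. Adding the error of $\theta^\circ$ and the probability of $\mathcal E^c$ completes the proof. □
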